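# Restless Bandits with Four Birth-Death Arms Are Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the offline restless bandit problem in which the arms are independent Markov chains and the state of an arm is seen only when it is pulled. Learning policies such as Restless-UCB hand this problem to an oracle that returns an optimal policy. The oracle is usually regarded as expensive. We prove that it is not computable at all. This holds for four arms with a bounded number of states, under every assumption made for Restless-UCB: the chains are ergodic, positively correlated birth-death chains, and the rewards are monotone. We also construct four fixed chains for which comparing the optimal average reward with a given rational number is undecidable, although only the rewards of one arm vary. The same is true for discounted rewards. Our main tool shows that any sufficiently small polynomial can be made the exact advantage of one action, as a function of the beliefs about two arms.

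## 1 Introduction

In a restless bandit [2], a player chooses one of several arms in each time slot, and all arms keep evolving. We consider the version in which the arms are independent Markov chains that the player cannot influence. A pull reveals the current state of one arm and pays a reward that depends on that state. This is a standard model for choosing among fading wireless channels, and for sending jobs to servers whose loads are seen only on use [1, 6, 7].

Work on the online problem separates learning from planning. Wang, Huang and Lui [1] consider birth-death chains with monotone rewards. Their Restless-UCB policy estimates the parameters, builds an optimistic instance, and asks an offline oracle for its optimal policy. Given an exact oracle, they obtain $\tilde O(T^{2/3})$ regret with a polynomial factor. The cost of the whole method therefore depends on the cost of the oracle.

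There are good reasons to expect that the oracle can at least be implemented slowly. The arms are independent and uncontrolled, a pull reveals the entire state of an arm, and information decays geometrically. The only unbounded part of the player's knowledge is the time since each arm was last pulled. In this paper we show that these times can carry an arbitrary computation.

Our contributions are the following.

- We construct four fixed chains, satisfying all assumptions of [1], for which it is undecidable whether the optimal average reward exceeds a given rational number (Theorem 1). It is even undecidable whether one fixed priority rule is optimal.
- We prove that no algorithm computes an optimal stationary policy on these instances (Theorem 2). Thus the exact oracle of [1] cannot be implemented on the class for which it is assumed, whatever running time is allowed.
- We show how to prescribe the advantage of an action exactly, on infinitely many belief states at once, by adjusting the rewards of a single arm (Lemma 1).

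### 1.1 Related Works

Papadimitriou and Tsitsiklis [5] proved that restless bandits are PSPACE-hard. Their arms are controlled and fully observed, so their problem is a finite Markov decision process (MDP) and can be solved in exponential time. In our model, the myopic policy is optimal for identical, positively correlated two-state arms [7], and a $(2+\varepsilon)$-approximation is known when such arms are not identical [6]. Ortner et al. [3] approximate the problem by a finite MDP and derive regret bounds. Jung et al. [4], like [1], take a planner as given. We know of no earlier undecidability result for this model, even with general chains.

Undecidability is known for general partially observed MDPs [8] and for probabilistic automata of fixed dimension [9]. The closest result is that of Chatterjee et al. [10], who show that the value of an ergodic unobservable MDP can be approximated while the exact problem is undecidable. See [11] for approximation in revealing models. In [8, 9, 10], the actions select transition matrices, and the computation is stored in their product. That mechanism is unavailable here, because our actions select only what is observed.

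Several ingredients of our proof are classical. The encoding of counter machines by iterated affine maps follows Minsky [12] and Conway [13]. Storing counters in elapsed times is familiar from timed automata [14]. We build birth-death chains with prescribed spectra by Wendroff's theorem [15], and we shape rewards by a potential as in [16]. The new work is to enforce a computation exactly, using independent monotone arms that interact only by competing for the pull.

## 2 Model Setting

An instance $\mathcal R$ has finitely many arms. Arm $i$ is a Markov chain on an interval of integers, with transition matrix $P_i$ and mean rewards $r_i(s)\in[0,1]$. The chains are independent, and their states at time $0$ are known. At each time $t\ge1$ the player pulls one arm $i$, sees its state $s$, and receives an independent Bernoulli reward with mean $r_i(s)$.

Let $\mu(\pi,\mathcal R)$ be the lower limit of the expected average reward of policy $\pi$. The proofs also hold with the upper limit. Let $\mu^*(\mathcal R)$ be its supremum over all history-dependent randomized policies. We use the four assumptions of [1], with the states listed in the opposite order.

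**Assumption 1.** Each $r_i$ is nondecreasing.

**Assumption 2.** $P_i(s,s')=0$ if $|s-s'|>1$.

**Assumption 3.** $P_i(s,s+1)+P_i(s+1,s)\le1$.

**Assumption 4.** For some $c_1>0$, $P_i(s,s')\ge c_1$ whenever $|s-s'|\le1$.

The *label* $(s_i,\tau_i)$ of arm $i$ consists of its last observed state and the *age* $\tau_i\ge1$ of that observation. The current state then has law $b_i=e_{s_i}P_i^{\tau_i}$, where $e_s$ is a unit vector. The *belief state* $z$ is the list of labels. A one-state arm has no label, like the default arm of [1]. We omit that default arm, since a one-state arm dominates it in our instances. We write $r(z,a)$ for the expected reward of pulling $a$ in $z$, and $z'$ for the next belief state.

**Definition 1.** An *exact oracle* for a class of rational instances is an algorithm that takes an instance $\mathcal R$ and a belief state $z$ and returns an arm $\pi_{\mathcal R}(z)$, such that $\mu(\pi_{\mathcal R},\mathcal R)=\mu^*(\mathcal R)$.

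In the construction, mean rewards are rationals in a fixed bounded range. One increasing affine map brings them into $(0,1)$.

## 3 The Four-Arm Instances and Their Baseline Policy

The instances have a *waiting arm* $W$ on $\{-K,\dots,K\}$, two *clocks* $X$ and $Y$ on $\{-m,\dots,m\}$, and a one-state arm $C$. All chains start at $0$. Their parameters are given in Appendix A.1.

Positive states pay very well, so an arm seen in one should be pulled again. An arm is *open* if $s_i>0$ and $\tau_i=1$, and *abandoned* if $s_i>0$ and $\tau_i\ge2$. At most one arm is open at a time. A belief state is *free* if no arm is open and *clean* if no arm is abandoned. Let $\bar z$ be the clean state obtained from $z$ by setting $s_i=0$ for every abandoned arm. A *visit* is a pull in a free state, followed by pulls of the same arm for as long as it is open.

In a clean state, clock $i$ is *available* if $s_i=0$, or if $s_i<0$ and $\tau_i$ has reached a recovery time that depends on $i$ and $s_i$. All recovery times exceed $2m$. The labels of $W$ with $s_W\le0$ are of four kinds:

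- *home*: $(0,1)$;
- *due*: $(0,2)$, $(0,3)$ and $(-1,2)$;
- *flat*: $(0,\tau)$ with $\tau\ge4$, and $(-j,\tau)$ with $j\ge1$ and $\tau\ge j+K-1$;
- *blocked*: all others.

> **Algorithm 1: Baseline policy $\sigma$**
>
> 1. Replace $z$ by $\bar z$.
> 2. If an arm is open, pull it.
> 3. Otherwise, if $W$ is home or due, pull $W$.
> 4. Otherwise, if $W$ is flat, pull $X$ if it is available, and $W$ if not.
> 5. Otherwise, pull $X$ if it is available, else $Y$ if it is available, else $C$.

A *home state* is a free state in which $W$ is home. Pulling $Y$ in a home state is called *the option*. Every other departure from $\sigma$ will have a cost bounded away from zero.

The option usually resets the age of $Y$ and leaves the age of $X$ alone. The difference $\tau_X-\tau_Y$ then records when the option was last taken, and it stays constant while the player waits. This integer is the configuration of our machine. We arrange that the option costs nothing when it produces the next configuration, and earns a small prize when the machine halts. At all other times it costs more than any later prize.

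For this, the value of the option must depend jointly on both clocks. If the option leads to a long visit to $Y$, then $W$ becomes flat, and the player pulls $X$ before returning to $W$. The time of return depends on the hidden states of both clocks, and the rewards of $W$ let us put a price on this time.

Monotonicity is an obstacle, because it tends to make an arm steadily more attractive as it ages. We avoid this by making each clock symmetric about $0$, with large gains on one side balanced by large losses on the other. The two cancel exactly, at every age, when the clock was last seen at $0$.

## 4 Theoretical Analysis

This section states the results and the two key lemmas. Complete proofs are in the appendix.

### 4.1 Undecidability of the Optimal Reward

**Theorem 1.** *There are four fixed rational chains satisfying Assumptions 2–4, and fixed rational nondecreasing rewards for three of them, such that the following problem is undecidable. Given rational nondecreasing rewards for the remaining arm and a rational number $g$, decide whether $\mu^*(\mathcal R)>g$. The problem remains undecidable under the promise that $\mu(\sigma,\mathcal R)=g$.*

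Appendix C proves the same statement for a fixed discount factor.

The usual approach to planning truncates all ages at some level. For a given level there are finitely many truncated stationary policies, and their average rewards are computable rationals. In our instances, some truncated policy beats $\sigma$ whenever any policy does. Hence no computable function of the instance bounds the level that is needed, although the mixing times are fixed.

For a number $g$ and a bounded function $H$ on belief states, define the *excess* of an action by
$$\Delta(z,a)=r(z,a)-g+\mathbb E[H(z')]-H(z).$$
Under any policy, the expected reward of the first $T$ steps differs from $Tg+\mathbb E\sum_{t\le T}\Delta(z_t,a_t)$ by at most $2\|H\|_\infty$. For a belief state, put
$$x=\lambda^{\tau_X}\mathbf 1[s_X\ge0],\qquad y=\lambda^{\tau_Y}\mathbf 1[s_Y\ge0],$$
where $\lambda$ is given by the next lemma.

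**Lemma 1.** *For every $m\ge2$ there are rationals $\lambda\in(0,\frac12)$ and $\gamma,\eta>0$, rational chains as in Section 3 satisfying Assumptions 2–4, recovery times, and rational nondecreasing rewards for $X,Y,C$, with the following property.*

*Let $G(x,y)$ be a rational polynomial of degree less than $m$ in each variable, with coefficients at most $\eta$ in absolute value. Then one can compute a rational $g$ and rational nondecreasing rewards for $W$, bounded independently of $G$, such that for some bounded $H$:*

1. *$\Delta(z,\sigma(z))\le0$, with equality if $z$ is clean.*
2. *In every home state, $\Delta(z,Y)\le G(x,y)-\gamma\lambda^{\tau_X}\mathbf 1[s_X<0]$, with equality if $s_X=s_Y=0$.*
3. *Every other action has excess at most $-\gamma$.*

**Remark 1.** The equalities are essential. The prize for halting can be smaller than any computable bound, so any error in the value of the option could outweigh it.

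The second lemma supplies the computation. Given affine maps $f_1,\dots,f_J$, write $t\to t'$ if $t$ and $t'$ are integers and $t'=f_j(t)$ for some $j$. We call $t'$ a *successor* of $t$, and call the transition *winning* if $j=J$. Fix disjoint recursively enumerable sets $E_0,E_1\subseteq\mathbb N$ that no computable set separates [18]. Their union is undecidable.

**Lemma 2.** *There are rational affine maps $f_1,\dots,f_J$, with slopes greater than $2$ and $f_j(0)<0$, and an integer $d\ge1$, with the following property. Given $e$ and $n_0$, one can compute an integer $t_0\ge n_0$ such that:*

1. *If $t$ is reachable from $t_0$ (including $t=t_0$), then $f_j(t)\ge2t$ for all $j$, and $t+1$ has no successor.*
2. *Exactly two maps, neither of them $f_J$, take integer values at $t_0$. These values are $t^{(0)}$ and $t^{(1)}=t^{(0)}+d$. At every other reachable integer at most one map takes an integer value, and none does after a winning transition.*
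3. *For $k\in\{0,1\}$, the path from $t^{(k)}$ contains a winning transition if and only if $e\in E_k$.*

**Remark 2.** Each relation $\tau_X=f_j(\tau_X-\tau_Y)$ is a polynomial equation in $x$ and $y$. We take $G$ to be a negative multiple of the product of the squares of these polynomials, plus a small term for the prize.

### 4.2 Nonexistence of Exact Offline Oracles

Theorem 1 does not by itself rule out an oracle, which might return an optimal policy without knowing its value. The two branches in Lemma 2 close this gap.

**Theorem 2.** *There is no exact oracle for the instances of Theorem 1. In particular, there is none for the class of instances satisfying Assumptions 1–4.*

The proof, in Appendix B, shows that an optimal policy must choose between two computations according to which of them will halt.

Both theorems concern exact optimality. They do not contradict the regret bound of [1], which is conditional on the oracle. They also do not rule out approximate oracles, or time-varying policies that keep refining an approximation.

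## 5 Conclusion

We have shown that exact planning in restless bandits is undecidable, even for four independent birth-death arms with monotone rewards. A learning policy meant for this whole class must therefore work with an approximate planner. The number of states in our construction is a large constant, which we have not tried to reduce. We leave open whether the problem is decidable for two-state arms, or for two or three arms.

# Appendix

## A Proof of Theorem 1

We prove the two key lemmas, then two further lemmas, and then the theorem. We use the following consequence of ergodicity throughout.

**Fact 1.** For a fixed chain satisfying Assumptions 2 and 4, the probabilities $P^\tau(s,s')$ with $\tau\ge|s-s'|$ are bounded away from zero.

### A.1 Proof of Lemma 1

Put $K=m^2+m+6$. In this subsection, $O(\cdot)$ hides constants that depend only on $K$. Let $\delta>0$ be a rational that is small in terms of $K$, and put $\lambda=\delta^{2m}/4$. The remaining parameters are chosen in the order $P_X$, $S$, $P_Y$, $(A_X,A_Y)$, $(\epsilon,\eta)$.

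Arm $C$ pays $-2$. For $i\in\{W,X,Y\}$ we will specify a function $U_i$ and set
$$r_i(s)=U_i(s)-\mathbf 1[s>0]\,(P_iU_i)(s).\tag{1}$$
Let $F_i(s,\tau)=(P_i^\tau U_i)(s)$ and $F_C=-2$. Let $\Phi(z)=F_i(s_i,1)$ if arm $i$ is open, and $\Phi(z)=0$ if $z$ is free. By (1), every pull satisfies
$$r(z,a)+\mathbb E[\Phi(z')]=F_a(s_a,\tau_a).\tag{2}$$
Thus, up to telescoping terms in $\Phi$, the first pull of a visit pays $F_a$ and its further pulls pay $0$. We call these the *reduced rewards*.

#### A.1.1 The Clocks

**Lemma 3.** *Let $\theta_j=\lambda^j$ for $0\le j<m$, and $\theta_m=0$. Let $\rho_1,\dots,\rho_m$ be rationals with $\theta_l<\rho_l<\theta_{l-1}$. There is a rational transition matrix $P$ on $\{-m,\dots,m\}$, invariant under $s\mapsto-s$ and satisfying Assumptions 2–4, such that:*

1. *Its eigenvalues are the $\theta_j$ and the $\rho_l$. The $\rho_l$ are the eigenvalues of its restriction $Q$ to the positive states.*
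2. *$e_0=\sum_{j=0}^m v_j$, where $v_j$ is a rational even left eigenvector for $\theta_j$ and $v_j(0)>0$. The stationary law is $v_0$, and $v_0(0)=\prod_{l=1}^m\frac{1-\rho_l}{1-\theta_l}$.*
3. *The eigenvalue $\rho_1$ has a rational, odd, strictly increasing right eigenvector $\phi$.*

*Proof.* Let $p_0(\zeta)=\prod_j(\zeta-\theta_j)$ and $p_1(\zeta)=\prod_l(\zeta-\rho_l)$. Their zeros strictly interlace. By Wendroff's theorem [15], the Euclidean algorithm gives monic polynomials with
$$p_k=(\zeta-\alpha_k)p_{k+1}-\beta_kp_{k+2}\quad(0\le k\le m),\qquad p_{m+1}=1,\quad p_{m+2}=0,$$
where $\beta_k>0$ for $k<m$ and consecutive polynomials have strictly interlacing zeros. All coefficients are rational.

The tridiagonal matrix with diagonal $\alpha_k$, superdiagonal $\beta_k$ and subdiagonal $1$ has characteristic polynomial $p_0$. Deleting its first row and column gives $p_1$. It fixes the positive vector $(p_{k+1}(1))_k$. Conjugating by the corresponding diagonal matrix gives a stochastic tridiagonal matrix $\bar P$ on $\{0,\dots,m\}$ with positive off-diagonal entries.

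The symmetrization of $\bar P$ is positive semidefinite. Its kernel is spanned by one vector, whose first and last entries are nonzero. Since $m\ge2$, all principal minors on one index or two adjacent indices are positive. So the diagonal is positive. Moreover, $a=\bar P(k,k+1)$ and $b=\bar P(k+1,k)$ satisfy $(1-a)(1-b)>ab$, that is, $a+b<1$.

Obtain $P$ by reflecting $\bar P$, with $P(0,\pm1)=\bar P(0,1)/2$. It acts as $\bar P$ on even functions and as $Q$ on odd functions, which proves part 1. The $(0,0)$ entry of its resolvent is $p_1/p_0$. Hence $v_j(0)=p_1(\theta_j)/p_0'(\theta_j)>0$, which proves part 2.

Let $\phi$ be the odd extension of a rational positive Perron vector of $Q$. Reversibility gives, for $0\le s<m$,
$$v_0(s)P(s,s+1)\big(\phi(s+1)-\phi(s)\big)=(1-\rho_1)\sum_{k>s}v_0(k)\phi(k)>0.\qquad\blacksquare$$

For $\tau\ge1$ it follows that
$$e_0P^\tau=\sum_{j<m}\lambda^{j\tau}v_j,\qquad P^\tau(0,0)\ge v_0(0).\tag{3}$$
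We write $\rho_X$ and $\rho_Y$ for the eigenvalue $\rho_1$ of the two clocks.

Choose $P_X$ by Lemma 3, with each $\rho_l$ so close to $\theta_l$ that $\rho_X<2\lambda$ and $v_0^X(0)>1-\delta_X$, where $\delta_X=\delta$. Let $D'\ge0$ be the hitting time of the negative states by $X$, and put
$$\chi_j(\zeta)=\sum_s v_j^X(s)\,\mathbb E_s[\zeta^{D'}]\qquad(j<m).$$
This rational function is nonzero, since its coefficient of $\zeta$ is $v^X_j(0)P_X(0,-1)$.

By Fact 1 there is $q>0$ such that a visit to $X$ from any label with $\tau\ge|s-1|$ has at least three pulls with probability at least $q$. Put $S=\lceil3/q\rceil$.

Choose $P_Y$ in the same way, with $\delta_Y=\delta/S$. A generic choice of its $\rho_l$ also ensures:

**(G)** The numbers $1/(\rho_l\lambda^j)$, for $1\le l\le m$ and $0\le j<m$, are distinct, and none is a zero or pole of any $\chi_{j'}$.

Let $D$ be the hitting time of the nonpositive states by $Y$, so that a visit to $Y$ has $D+1$ pulls. Define
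$$U_X(s)=A_X\phi_X(s)+\tfrac14\mathbf 1[s<0],\qquad U_Y(s)=A_Y\phi_Y(s)+w(s),$$
where $w(s)=-1$ for $s\le0$, and
$$w(s)=(S-\tfrac14)\Pr\nolimits_s[D\ge2]-\tfrac32\Pr\nolimits_s[D=1]\quad\text{for }s>0.$$
Note that $|w|\le S$. Put $C_0=S+4K+3$. For $i\in\{W,X,Y\}$ and $s>0$, put
$$\Psi_i(s)=2C_0+\sup_{\tau\ge2}\big(F_i(s,\tau)-F_i(0,\tau)\big)^+.$$

We require of the amplitude $A_i$ that $A_i\phi_i(s)\rho_i^\tau\notin[\delta,1/\delta]$ for all $s>0$ and $\tau\ge1$. It suffices that $\log A_i$, taken modulo $\log(1/\rho_i)$, avoids $m$ closed arcs of length $2\log(1/\delta)$. Since $\rho_i<\delta^{2m}$, arbitrarily large rational $A_i$ do so. A label with $s<0$ is declared available when $A_i|\phi_i(s)|\rho_i^\tau<\delta$.

Take $A_i$ so large that:

- every available label with $s<0$ has $\tau>2m$ and $P_i^\tau(s,0)>1-\delta_i$;
- $r_i$ is strictly increasing;
- for all $s>0$,
$$F_i(s,1)\ge\Psi_i(s)+2C_0+4.\tag{4}$$

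The second condition can be met because the coefficient of $A_i$ in $r_i(s)$ is $\phi_i(s)$ for $s\le0$ and $(1-\rho_i)\phi_i(s)$ for $s>0$. The third can be met because $F_i(s,1)-\Psi_i(s)\ge A_i(\rho_i-\rho_i^2)\phi_i(s)-3S-2C_0$.

An available clock is seen at $0$ with probability at least $1-\delta_i$. For labels with $s\le0$ we therefore have
$$F_X=O(\delta),\quad F_Y=-1+O(\delta)\quad\text{if available};\qquad F_i\le1-1/\delta\quad\text{if not.}\tag{5}$$
For the last bound on $F_Y$, note that a chain started below $0$ must pass through $0$ to become positive. By (3), it is positive with probability at most $\delta_Y$.

#### A.1.2 The Waiting Arm

Each transition of $W$ is of one of three types. The *cheap* transition has probability $1-2\epsilon$. It goes one state towards $0$, or stays if the chain is at $0$. The two *costly* transitions have probability $\epsilon$ each. From $0$ they lead to $\pm1$. From $s\ne0$, one stays and the other goes one state outward (it also stays if $|s|=K$). Assumptions 2–4 hold for $0<\epsilon<\frac12$.

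Let $u_1=2$, $u_2=1$, $u_3=\frac12$, $u_k=\delta4^{-2K}/k$ for $4\le k\le K$, and $u_k=0$ for $k>K$. With a tuning vector $\xi=(\xi_5,\dots,\xi_K)$, define
$$\begin{aligned}
&U_W(k)=u_k\epsilon^{-k}\quad(k\ge1), && U_W(0)=U_W(-1)=-2,\\
&U_W(-2)=-(S+8)\epsilon^{-1}, && U_W(-3)=-(S-\tfrac12)\epsilon^{-2},\\
&U_W(-4)=-(S+\tfrac32+u_4)\epsilon^{-4}, && U_W(-k)=-(u_k+\xi_k)\epsilon^{-k}\quad(k\ge5).
\end{aligned}$$

**Lemma 4.**

1. *On home, due and flat labels, and on all labels of age greater than $2K$, $F_W$ is polynomial in $\epsilon$ and affine in $\xi$. At $\epsilon=0$, its values on $(0,1),(0,2),(0,3),(-1,2)$ are $0,\ 1,\ \frac32,\ -S+\frac12$, and*
$$F_W(0,\tau)=-S-\sum_{5\le k\le\min(\tau,K)}\xi_k\qquad(\tau\ge4).$$
*At $(\epsilon,\xi)=0$, every flat label has $|F_W+S|\le\delta$.*
2. *As $(\epsilon,\xi)\to0$, $F_W(-1,1)\to-S-10$, and $F_W\to-\infty$ on all other blocked labels.*
3. *For small $\epsilon>0$ and $\xi$, $r_W$ is nondecreasing and (4) holds for $W$.*

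*Proof.* Expand $F_W(s,\tau)$ over the $3^\tau$ sequences of transitions. A sequence with $c$ costly transitions has probability $\epsilon^c(1-2\epsilon)^{\tau-c}$. Suppose it ends at $\pm k$, where $U_W$ has order at most $\epsilon^{-k}$.

- If it meets $0$, then $c\ge k$. Equality holds only for the *direct* sequence, which consists of cheap transitions followed by $k$ outward ones. This sequence exists when $\tau\ge|s|+k$.
- If it avoids $0$, then $k\le|s|+c-(\tau-c)$, so $c\ge(\tau+k-|s|)/2$.

If $s=0$ or $\tau>2K$, then always $c\ge k$, and only direct sequences contribute at $\epsilon=0$. This gives the stated values for these labels.

For a flat label with $s<0$ and $\tau\le2K$, we have $\tau\ge|s|+K-1$, so again $c\ge k$. For $k\le K-2$ only direct sequences contribute, and at $\xi=0$ they sum to $-S$. The other sequences contribute at most $3^{2K}u_4\le\delta$ in absolute value. Direct expansion gives the claims for $(-1,1)$, $(-1,2)$ and $(-2,1)$.

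For any other blocked label $(-j,\tau)$, let $k=\min(K,j+\tau)\ge4$. Go outward to $-k$, then alternate inward and outward, and stay once if one step remains. This sequence ends at $-k$ and has $c=\lceil(\tau+k-j)/2\rceil<k$. Its contribution tends to $-\infty$, while the positive contributions are bounded. This proves parts 1 and 2.

For $0<s<K$, only the purely outward sequence can have $k-c\ge s$, so $\epsilon^sF_W(s,\tau)\to u_{s+\tau}$. Likewise, $\epsilon^{K-1}F_W(K,\tau)$ tends to $u_{K-1}+2u_K$, $u_K$ and $0$ for $\tau=1$, $\tau=2$ and $\tau\ge3$, respectively. Values at ages above $2K$ are averages of values at age $2K+1$, so they are uniformly bounded. Since $u_1>\dots>u_K>0$, we get $F_W(s,1)-\Psi_W(s)\to\infty$ for all $s>0$.

Finally, $r_W(s)\sim(u_s-u_{s+1})\epsilon^{-s}$ for $s>0$, and $r_W=U_W$ elsewhere. This gives monotonicity. ∎

#### A.1.3 The Value of the Baseline

On clean states, $\sigma$ is described by a finite Markov chain. For each clock, a state of this chain records the true current state and a status. The status is "open", "available", or the label if the clock is neither.

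For $W$, it records a label of age at most $\Lambda=2K+1$. The label $(s,\Lambda)$ means that $W$ was in state $s$ exactly $\Lambda$ steps ago, and it is treated as flat for every $s$. If $W$ is not pulled, this label becomes $(s',\Lambda)$ with $s'\sim P_W(s,\cdot)$.

We give this chain the reduced rewards, where the first pull of a visit to clock $i$ pays $U_i$ of its true state. By Lemma 4, its transition matrix $\Xi$ and its reward vector $\tilde r$ are polynomial in $\epsilon$. Also, $\tilde r$ is affine in $\xi$, and $\Xi$ does not depend on $\xi$.

At $\epsilon=0$, the baseline reaches home almost surely and stays there. There is then a single recurrent class, in which both clocks are available and the reward is $0$. Fix a state $\omega_*$ in it, and consider the Poisson equation
$$g\mathbf 1+\hat h=\tilde r+\Xi\hat h,\qquad \hat h(\omega_*)=0.\tag{6}$$
For a finite chain with one recurrent class, this linear system is nonsingular [17, Ch. 8]. So for small $\epsilon$ it has a unique solution, which is continuous at $\epsilon=0$, affine in $\xi$, and rational for rational parameters. At $\epsilon=0$ we have $g=0$, and $\hat h$ is the expected total reduced reward.

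For clean $z$, let $h(z)$ be the conditional mean of $\hat h$ given $z$, and put $H=h+\Phi$. Call an action *permitted* if it does not abandon an arm. By (2), the excess of a permitted action is its reduced reward plus $\mathbb E[h(z')]-h(z)-g$. Averaging (6) gives
$$\Delta(z,\sigma(z))=0\quad\text{for clean }z.\tag{7}$$

Write $h_0$ and $\Delta_0$ for the values at $(\epsilon,\xi)=0$. The laws $P_W^\tau(s,\cdot)$ converge uniformly in $\tau$, because $K$ consecutive cheap transitions lead to $0$. Hence $h\to h_0$ uniformly on clean states. Similarly, $\Delta\to\Delta_0$ uniformly over permitted actions, except on the finitely many labels where $F_W\to-\infty$. There the excess of pulling $W$ tends uniformly to $-\infty$, and we set $\Delta_0=-\infty$.

**Lemma 5.** *We have $|h_0|\le C_0-1$. In a clean free state, every action other than $\sigma(z)$ and the option has $\Delta_0\le-\frac18$.*

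*Proof.* Call the blocked labels, the flat labels and $(-1,2)$ *low*. A low label stays low as it ages. In a free state where $W$ is home or due, $h_0=F_W$.

Suppose that $W$ is flat. If $X$ is available, the baseline visits $X$ until it sees a negative state, and then pulls $W$. Every visit after the first starts from the label $(0,1)$, where $\phi_X$ has mean zero. Exactly one visit begins at a negative state. So these visits earn $A_X\langle b_X,\phi_X\rangle+\frac14$ in expectation. Hence, in free states with a flat label,
$$h_0=-S+\tfrac14\mathbf 1[X\text{ available}]+O(\delta).$$

For free states with a low label, let $\nu(z)$ be the total reward of $\sigma$ in the following simplified model:

- Pulls of $X,Y,C$ pay $0,-1,-2$, and clocks are always seen at $0$.
- The label $(-1,2)$ ends the game with payment $-S+\frac12$.
- A flat label ends it with payment $-S+\frac14\mathbf 1[X\text{ available}]$.

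Blocking lasts at most $2K$ steps, so $-4K\le\nu+S\le\frac12$. Backward induction on the age of $W$ gives $h_0=\nu+O(\delta)$. Indeed, (5) controls the rewards, and a pulled clock fails to show $0$ with probability at most $\delta$. In that case its visit ends at an older low label, where $h_0=-S+O(1)$.

In an open state, $h_0$ is the mean of $h_0$ at the end of the visit. This proves the bound on $|h_0|$.

Pulling an unavailable clock has excess at most $-1/\delta+O(1)$, by (5). The table bounds the reduced reward plus $\mathbb E[h_0(z')]$ for the remaining actions. All entries hold up to $O(\delta)$.

| Label of $W$ | $h_0$ | Upper bounds for the other actions |
|---|---|---|
| home | $0$ | $X,C$: $-1$ |
| $(0,2)$ | $1$ | $X$: $-1$; $\ Y,C$: $\frac12$ |
| $(0,3)$ | $\frac32$ | $X,Y,C$: $-S+\frac14$ |
| $(-1,2)$ | $-S+\frac12$ | $X,Y,C$: $-S+\frac14$ |
| flat, $X$ available | $-S+\frac14$ | $W$: $-S$; $\ Y,C$: $-S-\frac34$ |
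| flat, $X$ unavailable | $-S$ | $Y,C$: $-S-\frac34$ |
| blocked | $\nu$ | all: $\nu-1$ |

For $X$ in the first two rows, the visit makes $W$ flat with probability at least $q$. Its value is therefore at most $\frac32-qS\le-1$.

In the last row, choosing a different available arm among $X,Y,C$ loses at least $1$, and it does not change future availability in the simplified model. Pulling $W$ gives $-\infty$, except at $(-1,1)$, where it gives $-S-10$ while $\nu\ge-S-\frac32$.

Every gap is thus at least $\frac14-O(\delta)$. ∎

#### A.1.4 The Value of the Option

**Lemma 6.** *There is $\gamma_1>0$ with the following property. For small rational $\epsilon>0$, and $G$ as in Lemma 1 with small coefficients, one can compute a rational $\xi$ such that part 2 of Lemma 1 holds on clean states with $\gamma=\gamma_1$. Moreover, $\xi\to0$ as $(\epsilon,G)\to0$.*

*Proof.* We first evaluate the option at $(\epsilon,\xi)=0$. Take it at time $0$.

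- If $Y$ is seen in a nonpositive state, $W$ is pulled at age $2$ and pays $1$.
- If $D=1$, $W$ is pulled at age $3$ and pays $\frac32$.
- If $D\ge2$, then $W$ is flat at time $D+1$. The baseline visits $X$ if it is available, and $W$ eventually pays $-S$.

The definition of $w$ cancels the constants, which leaves
$$\Delta_0(z,Y)=A_Y\langle b_Y,\phi_Y\rangle+\sum_{s>0}b_Y(s)\,\mathbb E_s[\,\Omega(D);D\ge2\,].\tag{8}$$
Here $\Omega(D)=A_X\rho_X^{D+1}\langle b_X,\phi_X\rangle$ if $X$ is available at time $D+1$, and $\Omega(D)=-\frac14$ otherwise. All terms in (8) are nonpositive, since $\langle b_i,\phi_i\rangle=\rho_i^{\tau_i}\phi_i(s_i)$ and $s_i\le0$.

*An unavailable clock.* If $Y$ is unavailable, (8) is at most $-1/\delta$. If $Y$ is available, then $b_Y(1)$ is bounded below by Fact 1. Since $X$ has only finitely many unavailable labels, (8) is again at most a negative constant when $X$ is unavailable. In both cases the required inequality follows from uniform convergence, once $\epsilon$, $\xi$, $G$ and $\gamma_1$ are small.

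*Both clocks available.* Now the statuses and the label of $W$ are fixed, so $\Delta(z,Y)$ is the mean of one function of the two true states. Thus
$$\Delta(z,Y)=B_{\epsilon,\xi}(b_X,b_Y)$$
for a bilinear form that is affine in $\xi$ and continuous at $\epsilon=0$. The form $B_{0,0}$ is given by (8), and it vanishes when both arguments are even. Let $G_{jk}$ be the coefficient of $x^jy^k$ in $G$. We will solve
$$B_{\epsilon,\xi}(v_j^X,v_k^Y)=G_{jk}\qquad(0\le j,k<m).\tag{9}$$

Let $\epsilon=0$. By Lemma 4, a suitable $\xi$ adds to $F_W(0,\tau)$ any prescribed function $\varphi(\tau)$ supported on $\{5,\dots,K-1\}$. If $D\ge2$, the player returns to $W$ at age $D+D'+3$, where $D'$ is counted from time $D+1$. By that time $v_j^X$ has been multiplied by $\lambda^{j(D+1)}$. Therefore
$$B_{0,\xi}(v_j^X,v_k^Y)=\sum_{n=2}^{K-4}\varphi(n+3)\,[\zeta^n]\Big(\lambda^j\psi_k(\lambda^j\zeta)\,\chi_j(\zeta)\Big),\tag{10}$$
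where $[\zeta^n]$ extracts a Taylor coefficient and
$$\psi_k(\zeta)=\sum_{s>0}v_k^Y(s)\,\mathbb E_s[\zeta^D;D\ge2]=P_Y(1,0)\,\zeta^2\,v_k^+Q(I-\zeta Q)^{-1}e_1^\top .$$
Here $Q$ and $v_k^+$ are the restrictions of $P_Y$ and $v_k^Y$ to the positive states.

We claim that the $m^2$ functions $\psi_k(\lambda^j\zeta)\chi_j(\zeta)$ are linearly independent.

First, $v_0^+,\dots,v_{m-1}^+$ are independent. Indeed, an even vector that vanishes on the positive states is a multiple of $e_0$, and $e_0$ has the nonzero component $v_m^Y$.

Next, $Q$ is irreducible and tridiagonal, so $e_1^\top$ is a cyclic vector for it. Its eigenvalues $\rho_l$ are distinct and nonzero. Hence every nontrivial combination of the $\psi_k$ has a pole at some $1/\rho_l$, and it has no poles elsewhere in $\mathbb C$.

In a nontrivial combination of the $m^2$ functions, the terms with some index $j$ therefore have a pole at some $1/(\rho_l\lambda^j)$. By (G), neither $\chi_j$ nor the other terms can cancel it. This proves the claim.

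Let $R$ be the restriction of $P_X$ to the nonnegative states. The $m^2$ functions have the common denominator
$$\det(I-\zeta R)\prod_{j<m}\det(I-\lambda^j\zeta Q).$$
Their numerators are divisible by $\zeta^2$ and have degree at most $2(m+1)+m(m-1)=K-4$. So every nontrivial combination has a nonzero Taylor coefficient of order between $2$ and $K-4$. Thus the linear map (10) from $\varphi$ to $\mathbb R^{m^2}$ is onto.

Restrict $\xi$ to a rational subspace on which this map is bijective. By continuity, (9) has a unique solution in that subspace for small $\epsilon$. The solution is rational and tends to $0$ with $(\epsilon,G)$.

Write $B=B_{\epsilon,\xi}$ for this solution. Let $\hat b_i=b_i$ if $s_i=0$, and $\hat b_i=v_0^i$ if $s_i<0$. By (3) and (9), $B(\hat b_X,\hat b_Y)=G(x,y)$. This proves the equality when $s_X=s_Y=0$.

In general, put $\Theta=\sum_{i\in\{X,Y\}}\rho_i^{\tau_i}\mathbf 1[s_i<0]$. By Lemma 3, $\|b_i-\hat b_i\|_1\le C_1\Theta$. By (8) and the lower bound on $b_Y(1)$, we have $B_{0,0}(b_X,b_Y)\le-c_2\Theta$. The constants $C_1,c_2>0$ do not depend on $\epsilon$ or $\xi$. Since $B_{0,0}(\hat b_X,\hat b_Y)=0$,
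$$B(b_X,b_Y)-G(x,y)\le-c_2\Theta+2C_1\|B-B_{0,0}\|\,\Theta\le-\tfrac12c_2\Theta$$
for small $(\epsilon,G)$, where $\|\cdot\|$ is the largest absolute entry. Finally, $\Theta\ge\lambda^{\tau_X}\mathbf 1[s_X<0]$. ∎

#### A.1.5 Abandoned Arms

Fix $\epsilon$ and $\eta$ so small that, for every $G$ in Lemma 1:

- Lemma 4(3) and Lemma 6 apply;
- the actions in Lemma 5 have excess at most $-\frac1{16}$;
- $|g|\le1$, $|h|\le C_0$, and $F_a(s,\tau)\le2$ whenever $s\le0$.

Extend $H$ to all belief states by
$$H(z)=h(\bar z)+\Phi(z)+\sum_{i\text{ abandoned}}\Psi_i(s_i).$$
This function is bounded. We compute excesses by (2), in three cases.

1. The action is permitted and does not pull an abandoned arm. Then $\Delta(z,a)=\Delta(\bar z,a)$.
2. The state is free and $a$ is abandoned. Compared with $\bar z$, the reduced reward changes by $F_a(s_a,\tau_a)-F_a(0,\tau_a)$, and the mean of $h$ at the next state changes by at most $2C_0$. The loss of $\Psi_a(s_a)$ covers both changes, so $\Delta(z,a)\le\Delta(\bar z,a)$.
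3. Arm $i$ is open and $a\ne i$. The value $F_a$, less $\Psi_a(s_a)$ if $a$ is abandoned, is at most $2$. By (4),
$$\Delta(z,a)\le2+1+2C_0+\Psi_i(s_i)-F_i(s_i,1)\le-1.$$

Together with (7) and Lemmas 5 and 6, this proves Lemma 1 for any positive rational $\gamma\le\min(\gamma_1,\frac1{16})$. ∎

### A.2 Proof of Lemma 2

For every recursively enumerable set $E$, there is a two-counter machine that halts from the counter values $(2^e,0)$ if and only if $e\in E$ [12, Ch. 14]. Take such machines for $E_0$ and $E_1$. We may assume that no instruction jumps to itself, and that the two machines share their halting state and no other state.

Represent counter values $(k_1,k_2)$ by any integer $n=2^{k_1}3^{k_2}13^k$. A *rule* leads from one control state to a different one and applies a map $n\mapsto an+b$. It is enabled when the result is an integer. With $p\in\{2,3\}$ the prime of the counter concerned, we use the following rules.

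- **Increment:** $n\mapsto13pn$.
- **Decrement of a nonzero counter:** $n\mapsto13n/p$.
- **Zero branch of a test:** for each $0<i<p$, the rule $n\mapsto13(n-i)/p$ leads to a new control state. The only rule of that state is $n\mapsto13(pn+13i)$. The two rules together multiply $n$ by $169$.
- **Start:** a new initial state has the rules $n\mapsto26n$ and $n\mapsto26n+1$, both leading to a new fork state. From there, $n\mapsto13(n-k)/2$ leads to the start of machine $k$, for $k=0,1$.
- **Halt:** the halting state has the rule $n\mapsto13n$, leading to a new state without rules. This is rule number $J$.

Outside the initial state, at most one rule is enabled. All slopes are at least $13/3$.

Assign to the control states $\mathsf q$ distinct primes $p_{\mathsf q}$ in an interval $(N,2N)$ with $N>13$. Let $\Pi$ be their product, and let $M\equiv1\pmod\Pi$ be large. Encode a configuration as
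$$\langle\mathsf q,n\rangle=p_{\mathsf q}(\Pi n+M).$$
To a rule $n\mapsto an+b$ from $\mathsf q$ to $\mathsf q'$, associate
$$f(t)=p_{\mathsf q'}\big(a(t/p_{\mathsf q}-M)+\Pi b+M\big).$$
Its slope exceeds $13/6$, and $f(0)<0$ for large $M$. It satisfies $f(\langle\mathsf q,n\rangle)=\langle\mathsf q',an+b\rangle$. This is an integer exactly when $an+b$ is, because the denominators of $a$ and $b$ divide $6$. The numerator of $a$ is coprime to $p_{\mathsf q}$. So for an integer $t$, the value $f(t)$ can be an integer only if $p_{\mathsf q}\mid t$.

Now $t=\langle\mathsf q,n\rangle$ satisfies $t\equiv p_{\mathsf q}\pmod\Pi$. Hence only rules that leave $\mathsf q$ can apply to $t$. Also, $p_{\mathsf q}+1$ is even and at most $2N$, so none of the chosen primes divides $t+1$. Thus $t+1$ has no successor.

Let $t_0$ encode the initial state with $n=2^{2^e}13^k$. Take $k$ so large that $t_0\ge n_0$ and $f_j(t)\ge2t$ for all $j$ and all $t\ge t_0$. The three claims follow, with $d=p_{\rm fork}\Pi$. ∎

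### A.3 Other Lemmas and Facts

Write $f_j(t)=(a_jt+k_j)/b_j$ with integers $a_j>b_j>0$ and $k_j$. Put
$$\kappa=2+2\sum_j(a_j-b_j),\qquad m=1+2\kappa+2\sum_ja_j,$$
and apply Lemma 1 with this $m$. The chains and the policy $\sigma$ are now fixed.

**Lemma 7.** *There are $\ell\in\mathbb N$, $\varrho>0$ and a belief state $z_*$ such that $\sigma$, started anywhere, enters $z_*$ within $\ell$ steps with probability at least $\varrho$. In $z_*$, $W$ has label $(-1,2)$, $X$ has label $(0,1)$, and $s_Y=0$.*

*Proof.* By Fact 1, it suffices to give a possible sequence of observations of bounded length.

First let each pull of $W$ show the possible state nearest to $0$, and each pull of a clock the possible state nearest to $-1$. This leads home in a bounded number of steps. Let $W$ stay at $0$ until both clocks are available in $\bar z$ and older than $2m$.

Next let $W$ show $-1$, $X$ show $-1$, $W$ show $0$, and $W$ show $-1$. Now $X$ is unavailable, so $Y$ is pulled. Let it show $0$. Let $W$ show $0$ until $X$ is available, and then show $-1$. Finally, let $X$ show $0$. The resulting state does not depend on the starting state. ∎

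Fix $n_0>2\ell$ so large that $\vartheta=(1-\varrho)^{\lfloor(n_0-1)/\ell\rfloor}$ satisfies
$$2\vartheta(1+2\ell/\varrho)<(1-2\epsilon)^d.\tag{11}$$
This inequality is needed only for Theorem 2.

Given $e$, compute $t_0$ by Lemma 2 and define
$$L_0=x-\lambda^{t_0},\qquad L_j=x^{a_j-b_j}-\lambda^{-k_j}y^{a_j}\quad(1\le j\le J).$$
In a belief state with $x\ne0$, $L_0$ vanishes exactly when $\tau_X=t_0$. For $j\ge1$, $L_j$ vanishes exactly when $y\ne0$ and $\tau_X=f_j(\tau_X-\tau_Y)$. Let
$$G=\eta_1\big(\eta_2x^\kappa-L_J^2\big)\prod_{j=0}^{J-1}L_j^2,\qquad c=\eta_14^{-J-1}/8.$$
Choose the rational $\eta_2>0$ so that $\eta_2\prod_{j<J}L_j^2\le4^{-J-1}/8$ on $[0,1]^2$. Then choose the rational $\eta_1>0$ so that $7c\le\gamma$ and all coefficients of $G$ are at most $\eta$ in absolute value. Both choices can be made independently of $t_0$. The degrees of $G$ are less than $m$. Let $\mathcal R_e$ and $g$ be the instance and the number given by Lemma 1.

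Two distinct elements of $\{0\}\cup\lambda^{\mathbb Z}$ differ by at least half of the larger one. So if $x\ne0$ and no $L_j$ vanishes, then $\prod_{j\le J}L_j^2\ge4^{-J-1}x^\kappa$. On belief states, therefore,
$$G\le cx^\kappa\ \text{ always},\qquad G\le-7cx^\kappa\ \text{ if no }L_j\text{ vanishes}.\tag{12}$$

We sort the steps of an arbitrary policy into three kinds:

- a *routine step* follows $\sigma$;
- a *move* takes the option when $x\ne0$ and some $L_j$ vanishes;
- an *error* is any other step.

An *epoch* starts when $\tau_X=1$ and ends with the next pull of $X$. Its $n$-th step has $\tau_X=n$, and we say that this step has *index* $n$. Let $z(t,t')$ be the home state in which $X$ has label $(0,t')$ and $Y$ has label $(0,t'-t)$.

**Lemma 8.** *The following hold in every epoch.*

1. *Before the first error, the indices of the moves form a path $t_0\to t_1\to\cdots$, and the move at $t_{i+1}$ is made in $z(t_i,t_{i+1})$. All steps before the first error have excess at most $0$, except a move that completes a winning transition. Such a move has an excess $\Gamma\in(0,c\lambda^{\kappa t_0}]$, called the prize.*
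2. *If an error has index $n$, then every sum of consecutive excesses that starts at this error and stays in the epoch is at most $-6c\lambda^{\kappa n}$.*

*Proof.* By Lemma 1 and (12), a step of index $n$ has excess at most $c\lambda^{\kappa n}$, and an error has excess at most $-7c\lambda^{\kappa n}$. For an option with $s_X<0$, we use $G(0,y)\le0$ and $\gamma\lambda^n\ge7c\lambda^{\kappa n}$. Part 2 follows because $\sum_{n'>n}\lambda^{\kappa n'}\le\lambda^{\kappa n}$.

For part 1, suppose that a move occurs before any error. If the epoch had started with $s_X>0$, its first step would have been an error or would have ended the epoch. So $s_X=0$, and $X$ is available throughout. Routine steps therefore pull $Y$ only when it is open, and it is not open at the start of an epoch.

It follows that $\tau_X-\tau_Y\le0$ at the first move. Since every $f_j$ is negative on nonpositive numbers, only $L_0$ can vanish. So this move has index $t_0$, and $G=0$ there.

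Now consider a move at a reachable index $t$, and let the next move have index $t'>t$. Then $L_0\ne0$ at $t'$. So $y\ne0$ and $t'=f_j(t+D)$ for some $j$, where the visit that began at $t$ had $D+1$ pulls.

If $D\ge2$, then $W$ was flat after this visit, and the next routine step pulled $X$ and ended the epoch. The case $D=1$ is impossible because $t+1$ has no successor. Hence $D=0$, $t\to t'$, and the state is $z(t,t')$.

The excess in this state equals $G$. It is $0$ if $j<J$. If $j=J$, then no other factor vanishes by Lemma 2, so it is positive. The upper bound on $\Gamma$ follows from (12). ∎

### A.4 Main Proof of Theorem 1

The initial state is clean and $\sigma$ keeps it clean. So $\mu(\sigma,\mathcal R_e)=g$ by Lemma 1.

Suppose $e\notin E_0\cup E_1$. Then no winning transition is reachable. By Lemma 8, the excesses of every initial part of every epoch sum to at most $0$, under every policy. Hence $\mu^*(\mathcal R_e)=g$.

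Suppose $e\in E_0\cup E_1$. Exactly one path from $t_0$ ends in a winning transition. The *honest policy* follows $\sigma$, except that it takes the option in two situations:

- in home states with $s_X=s_Y=0$ and $\tau_X=t_0$;
- in $z(t,t')$, for each transition $t\to t'$ of the winning path.

It keeps the state clean, and all its excesses are nonnegative.

The honest policy differs from $\sigma$ only at indices that are at least $t_0$ and at least $t_0$ apart, and $t_0>2\ell$. So from any clean state, after at most $\ell$ steps, it is certain to agree with $\sigma$ for the next $\ell$ steps. By Lemma 7, it enters $z_*$ within $2\ell$ steps with probability at least $\varrho$.

From $z_*$ it collects the prize if every pull shows $0$ until the winning move. This has positive probability and takes a fixed number of steps. The prize is therefore collected with positive frequency, and $\mu^*(\mathcal R_e)>g$.

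The map $e\mapsto(\mathcal R_e,g)$ is computable, and only $g$ and the rewards of $W$ depend on $e$. Since $E_0\cup E_1$ is undecidable, the theorem follows. ∎

## B Proof of Theorem 2

Let $z_{\rm in}$ be the state that follows an option at index $t_0$ when $s_X=0$ and $Y$ is seen at $0$. Its labels for $W,X,Y$ are $(0,2)$, $(0,t_0+1)$ and $(0,1)$. Put $z^{(k)}=z(t_0,t^{(k)})$.

Say that a stationary policy $\pi$ *takes branch $0$* if two conditions hold:

- $\pi(z^{(0)})=Y$;
- started in $z_{\rm in}$, the policy is in $z^{(0)}$ after $t^{(0)}-t_0-1$ steps with positive probability.

This can be decided from finitely many values of $\pi$. We show that an optimal stationary policy for $\mathcal R_e$ takes branch $0$ if $e\in E_0$, and does not if $e\in E_1$. An exact oracle would then separate $E_0$ from $E_1$, which is impossible.

Let $e\in E_0\cup E_1$, and let $\pi$ be optimal and stationary. Call an epoch *successful* if it collects the prize before any error. Since $\mu(\pi,\mathcal R_e)>g$, Lemma 8 shows that successful epochs have positive expected frequency. Each of them passes through $z_{\rm in}$. So $\pi$ reaches $z_{\rm in}$ with positive probability, and $z_{\rm in}$ is positive recurrent under $\pi$.

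If $e\in E_0$, a successful epoch shows that $\pi$ takes branch $0$.

Now let $e\in E_1$. Let $\beta\in(0,\Gamma]$ be $\Gamma$ times the probability that the honest policy, started in $z^{(1)}$, collects the prize in the current epoch. A successful epoch passes through $z^{(1)}$ and agrees with the honest policy from there until the prize. So under any policy, given the history up to the first non-routine step of an epoch, the remaining excesses of that epoch have expected sum at most $\beta$. This also holds if the sum is stopped early.

**Lemma 9.** *Start any policy in a state with $\tau_X=1$, and stop after $T$ steps or upon next entering $z_*$. The expected total excess is at most $2\vartheta\beta$.*

*Proof.* We use induction on $T$, and note that $2\vartheta\le1$ by (11). Consider the first non-routine step before stopping. The steps before it contribute at most $0$.

If its index is less than $t_0$, it is an error. By Lemma 8, the rest of its epoch contributes at most $-6c\lambda^{\kappa t_0}\le-\beta$. Later epochs contribute at most $2\vartheta\beta\le\beta$ in expectation, by induction. The total is at most $0$.

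Otherwise, it was preceded by at least $t_0-1$ routine steps that did not enter $z_*$. By Lemma 7, this has probability at most $\vartheta$. In this case the rest of the epoch and the later epochs contribute at most $\beta+2\vartheta\beta\le2\beta$ in expectation. ∎

Suppose that $\pi$ takes branch $0$. Then $z^{(0)}$ lies in the positive recurrent class of $z_{\rm in}$. Let $\mu_1$ be the average reward of $\pi$ on this class. We construct a policy that earns more than $\mu_1$ from $z_{\rm in}$. Switching to it on first reaching $z_{\rm in}$ then strictly improves $\pi$, which is a contradiction.

If $\mu_1\le g$, the honest policy suffices. So assume $\mu_1>g$.

Starting with a pull of $Y$ in $z^{(0)}$, all partial sums of excesses in the current epoch are at most $0$. To see this, attach these steps to an error-free beginning of an epoch that leads from $z_*$ to $z^{(0)}$. Then apply Lemma 8, noting that branch $0$ has no winning transition.

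By Lemma 9, the expected excess of $\pi$ from $z^{(0)}$ until it enters $z_*$ is therefore at most $2\vartheta\beta$, for every horizon. Since $\mu_1>g$, the class must contain $z_*$.

Consider the cycles of $\pi$ from $z_*$ to $z_*$. They have finite mean length and the excesses are bounded, so we may let $T\to\infty$ in Lemma 9. The renewal-reward theorem gives
$$\mathbb E\sum_{\text{cycle}}\big(\Delta-(\mu_1-g)\big)=0,\qquad 0<\mu_1-g\le2\vartheta\beta.\tag{13}$$

A cycle visits $z^{(0)}$ with positive probability. Modify each cycle so that, from its first visit to $z^{(0)}$, it follows the honest policy until $z_*$. Given that such a visit occurs, the discarded part contributes at most $2\vartheta\beta$ in expectation to the sum in (13).

The new part has mean length at most $2\ell/\varrho$, by Section A.4. Its excesses are nonnegative. It reaches $z^{(1)}$ if $W$ shows $0$ for $d$ steps, which has probability $(1-2\epsilon)^d$. Its expected contribution is therefore at least
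$$(1-2\epsilon)^d\beta-2\vartheta\beta\cdot\frac{2\ell}{\varrho}>2\vartheta\beta,$$
by (11). The expected sum over a modified cycle is thus positive, so the modified policy has average reward greater than $\mu_1$. ∎

## C Discounted Rewards

**Proposition 1.** *For some fixed rational discount factor $\alpha\in(0,1)$, the first statement of Theorem 1 holds with the optimal $\alpha$-discounted reward in place of $\mu^*$.*

*Proof.* Multiply by $\alpha$ the subtracted term in (1), the expectation in (2), the matrix $\Xi$ in (6), and the expectation in the definition of $\Delta$. Treat $1-\alpha$ as a further small parameter, fixed together with $\epsilon$.

Nothing changes at the limit point $(\epsilon,\xi,\alpha)=(0,0,1)$. So the continuity arguments of Sections A.1.3 and A.1.4 apply as before, and the rewards remain monotone. In Section A.1.5, discounting the nonnegative terms $\Psi_i$ only lowers the excess. Hence Lemma 1 holds for the discounted excess.

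The discounted reward of any policy now equals
$$\frac g{1-\alpha}+H(z_1)+\mathbb E\sum_{t\ge1}\alpha^{t-1}\Delta(z_t,a_t),$$
and the first two terms are computable rationals. In Lemma 8, discounting reduces the positive terms after an error relative to the error itself. So the last term is at most $0$ for every policy when $e\notin E_0\cup E_1$. When $e\in E_0\cup E_1$, it is positive for the honest policy. ∎
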